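# A Short Drift Proof of the Convergence of Hierarchical Stochastic Searching on the Line

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the stochastic point location (SPL) problem, a learning mechanism (LM) must find a fixed point $\lambda^*\in[0,1)$ from independent left/right responses, each correct with probability $p$. Yazidi, Granmo, Oommen, and Goodwin solved it by a random walk on a binary tree with $N$ leaves, called hierarchical stochastic searching on the line (HSSL). Using time reversibility, they showed that HSSL is asymptotically optimal when $p>\Phi=(\sqrt5-1)/2$. This paper gives a simpler proof over that whole range. We assign length $1$ to the edges on the path from the root to the target, and length $p^2+p-1$ to all other edges. A two-line computation shows that, away from the target, the distance to it decreases on average, and the theorem follows. No stationary probability is computed and no nodes are counted. For fixed $p>\Phi$, the proof also shows that the mean absolute error is polynomially small in $N$ after $O(\log N)$ steps. A separate argument shows that optimality persists at $p=\Phi$, and fails for $\lambda^*=0$ when $1/2<p<\Phi$.**

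***Index Terms*—Controlled random walk, drift analysis, learning automata, noisy binary search, stochastic point location.**

## I. Introduction

Many optimization tasks amount to locating a parameter when the only available information is an unreliable indication of the direction in which it lies. The SPL problem, introduced by Oommen [2], is the basic model of this situation. This paper concerns the analysis of its hierarchical solution.

1) *The HSSL scheme:* Yazidi *et al.* [1] arranged the dyadic subintervals of $[0,1)$ in a tree with $N$ leaves. The LM walks on this tree, and its estimate $\lambda(n)$ is the midpoint of the interval that it occupies at time $n$.

2) *The theorem:* The main result of [1], Theorem 2 there, states that if the responses are independent and each is correct with probability $p>\Phi\approx0.618$, then
$$\lim_{N\to\infty}\ \lim_{n\to\infty}E[\lambda(n)]=\lambda^*.$$

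3) *The difficulty:* On the path to the target, the LM takes the right step with probability $p^2$, which is at most $1/2$ when $\Phi<p\le1/\sqrt2$. For these values of $p$, the number of edges between the LM and the target need not decrease on average.

4) *The idea:* A step into a wrong subtree is easily undone, so it should be charged less than a step back toward the root. Once the edges of the wrong subtrees are shortened, the distance to the target decreases on average for every $p>\Phi$.

The complete proof consists of Lemma 1, the probabilities in Section IV-C, and the argument in Section IV-D. It uses no lemma of [1].

## II. Prior Art and Existing Analyses

The relevant literature can be grouped as follows.

1) The original SPL solution [2] walks between adjacent points of a uniform grid, and is asymptotically optimal for $p>1/2$.

2) HSSL was presented in [3] and analyzed in [1] through its stationary distribution. Modified schemes appear in [4] and [5]. We know of no proof of the HSSL theorem on the whole range $p>\Phi$ other than that of its authors.

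3) The backtracking walk for noisy binary search, and its analysis by the distance to the target, go back to Feige, Raghavan, Peleg, and Upfal [6]. Eppstein, Goodrich, and Sridhar [7] extended the method to directed acyclic graphs. Vakili, Salgia, and Zhao [8, Lemma 1] proved geometric convergence for a three-query walk on the infinite dyadic tree that closely resembles HSSL. These arguments are the closest to ours. They require each move to be correct with probability greater than $1/2$, so they do not cover $\Phi<p\le1/\sqrt2$.

4) Passing from a negative drift to a bound on an exponential moment is a classical technique due to Hajek [9]. Adapting the distance function to the chain is also standard in drift analysis. Our contribution is the particular distance that reaches the golden ratio conjugate.

## III. Drift of a Markov Chain

### A. Mathematical Tools Used

Our error bound uses only conditional expectation and the inequality $e^s\le1+s+s^2$ for $|s|\le1$. To know that the inner limit in the theorem exists, we use one textbook fact, as does [1]: *the distribution of a finite, irreducible, aperiodic Markov chain converges to its unique stationary distribution* [10, Theorem 4.9].

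### B. Negative Drift

*Definition 1:* The *drift* of a function $W$ at a state $x$ of a Markov chain $(X_n)$ is $E[W(X_{n+1})-W(X_n)\mid X_n=x]$.

The following is an elementary case of Hajek's bound [9], which we prove in full.

*Lemma 1:* Let $W\ge0$ be a function on the states of a finite Markov chain with a fixed initial state $X_0$, and let $0<\theta\le1/2$. Suppose that each step changes $W$ by at most $1$ in absolute value, and that the drift is at most $-2\theta$ wherever $W>0$. Then
$$E\big[e^{\theta W(X_n)}\big]\le(1-\theta^2)^n\,e^{\theta W(X_0)}+2\theta^{-2}.$$

*Proof:* From a state with $W>0$, the increment $\xi$ of $W$ satisfies
$$E[e^{\theta\xi}]\le1+\theta E[\xi]+\theta^2\le1-\theta^2.$$
From a state with $W=0$, the next value of $e^{\theta W}$ is at most $e^{1/2}<2$. Hence $u_n=E[e^{\theta W(X_n)}]$ satisfies $u_{n+1}\le(1-\theta^2)u_n+2$, and the claim follows by induction. ∎

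## IV. Solution: A Weighted Distance on the Search Tree

### A. Definitions

**Hierarchy.** Let $D\ge1$ and $N=2^D$. The nodes at depth $d$, for $0\le d\le D$, are the intervals $[(j-1)2^{-d},\,j2^{-d})$ with $1\le j\le2^d$. The children of a node of depth less than $D$ are its two halves.

**Good and Bad Nodes.** Fix $\lambda^*\in[0,1)$. A node is *good* if it contains $\lambda^*$, and *bad* otherwise. The good nodes form a path from the root to one leaf, called the *target*.

**Estimate.** The LM occupies the node $X_n$ after $n$ steps, and $\lambda(n)$ is the midpoint of $X_n$. In [1] it starts at the root. We allow any initial node.

### B. Responses of the Environment

The correct response to a query at $x$ is R if $\lambda^*\ge x$, and L otherwise. Each response is correct with probability $p$ and wrong with probability $q=1-p$, independently of all else. At every step the LM queries the left endpoint, the midpoint, and the right endpoint of its node, in that order. It then follows Table I, which is the rule of [1]. If the rule would take it above the root or below a leaf, it stays where it is.

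**TABLE I.** The HSSL decision rule

| Responses | Selected interval |
|---|---|
| RLL, RLR | left half |
| RRL, LRL | right half |
| RRR, LRR, LLR, LLL | parent |

### C. From Responses to Transitions

Table I says that *a half $[a,b)$ is selected exactly when the responses at $a$ and $b$ are R and L, respectively.*

If the half contains $\lambda^*$, this requires two correct responses and has probability $p^2$. Otherwise the correct responses at $a$ and $b$ coincide. A specified one must then be wrong and the other correct, which has probability $pq$. Therefore:

- At a good node, the half containing $\lambda^*$ is selected with probability $p^2$, the other half with probability $pq$, and the parent with probability $1-p^2-pq=q$.
- At a bad node, each half is selected with probability $pq$, and the parent with probability $1-2pq$.

### D. Analysis of the Scheme

Put
$$g=p^2-q,\qquad \theta=\tfrac12\,g\,(1-4pq).$$
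Since $g=p^2+p-1$ and $1-4pq=(2p-1)^2$, the condition $\Phi<p\le1$ gives $0<g\le1$ and $0<\theta\le1/2$.

*Theorem 1:* Let $\Phi<p\le1$ and $\lambda^*\in[0,1)$. For all $D\ge1$ and $n\ge0$,
$$E\,|\lambda(n)-\lambda^*|\le c\,(1-\theta^2)^n+2\theta^{-2}e^{-\theta D},\tag{1}$$
where $c=1$ if the LM starts at the root, and $c=e^{\theta D}$ for an arbitrary initial node. Moreover, $\lim_{n\to\infty}E[\lambda(n)]$ exists, and
$$\lim_{N\to\infty}\ \lim_{n\to\infty}E[\lambda(n)]=\lambda^*.\tag{2}$$

*Proof:* Give length $1$ to each edge joining two good nodes, and length $g$ to every other edge. Let $W$ be the distance to the target. Each step changes $W$ by at most $1$.

At a good node other than the target, selecting the good child lowers $W$ by $1$. Selecting the bad child raises it by $g$, and selecting the parent raises it by at most $1$. The drift is therefore at most
$$-p^2+g\,pq+q=-g(1-pq)\le-2\theta.\tag{3}$$
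At a bad node, selecting the parent lowers $W$ by $g$, and selecting a half raises it by at most $g$. The drift is therefore at most
$$-g(1-2pq)+2g\,pq=-g(1-4pq)=-2\theta.\tag{4}$$
Thus Lemma 1 applies.

Let $k$ be the depth of the smallest good interval containing $X_n$. This interval has width $2^{-k}$ and contains both $\lambda(n)$ and $\lambda^*$. The path from $X_n$ to the target passes through it, so $W(X_n)\ge D-k$. Since $\theta<\ln2$,
$$|\lambda(n)-\lambda^*|\le2^{-k}\le e^{-\theta k}\le e^{-\theta D}\,e^{\theta W(X_n)}.$$
Take expectations and apply Lemma 1. This gives (1), because $W=D$ at the root and $W\le2D$ everywhere.

Finally, $\lim_nE[\lambda(n)]$ exists. For $p<1$ the chain is irreducible and has a self-loop at the root, so it is aperiodic. For $p=1$ it goes directly to the target and stays there. By (1), the limit is within $2\theta^{-2}e^{-\theta D}$ of $\lambda^*$, which proves (2). ∎

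*Remark 1:* From any initial node, (1) gives $E|\lambda(n)-\lambda^*|\le3\theta^{-2}N^{-\theta}$ for all $n\ge(2/\theta)\log_2N$. The same bound holds after a jump of $\lambda^*$, with $n$ counted from the jump, for as long as the new value stays fixed. We have not optimized the constants.

## V. Advantages Over the Existing Proof

1) *No equilibrium has to be solved.* The proof in [1] invokes Kelly's lemma that a stationary chain on a tree is reversible [11]. It then splits the path from each leaf to the target into two parts, and multiplies ratios of stationary probabilities along each part. The one-step computations (3) and (4) replace all of this.

2) *No nodes have to be counted.* In [1], a leaf whose path meets the good path $j$ levels above the target is shown to be $z^j$ times less likely than the target. Concentration is then inferred from $z>1$. However, there are $2^{j-1}$ such leaves, as well as the internal nodes. To complete that argument one must also note that $z>2$ and sum over the bad subtrees. Here $e^{\theta(W-D)}$ bounds the error at every node, so this step disappears.

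3) *There are fewer cases.* The root, the internal nodes, and the leaves need no separate transition tables. Only the distinction between good and bad nodes matters.

4) *The conclusion is stronger.* The bound (1) controls the absolute error at every finite time. By Remark 1, a number of steps logarithmic in $N$ suffices, in agreement with the simulations in [1].

## VI. Sharpness of the Golden Ratio Condition

This section is not needed for Theorem 1. It shows that $\Phi$, the value of $p$ at which the length $g$ vanishes, is the true threshold of the scheme.

*Theorem 2:* Let $1/2<p\le\Phi$ and $C=(1-3pq)/(1-4pq)$.

1) If $p=\Phi$, then $\lim_nE|\lambda(n)-\lambda^*|\le2C/(D+1)$ for every $\lambda^*\in[0,1)$, so (2) still holds.
2) If $p<\Phi$ and $\lambda^*=0$, then $\lim_nE[\lambda(n)]\ge(1-p^2/q)/(2C)>0$ for every $D$, so (2) fails.

*Proof:* Under the stationary distribution, the drift of every function has mean zero. Let $a_j$ be the stationary probability of the good node $G_j$ at depth $j$. Let $B_j$ be the set of bad nodes whose deepest good ancestor is $G_j$, and let $b_j$ be its probability. Note that $b_D=0$.

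Fix $j<D$. The indicator of the subtree rooted at $G_{j+1}$ gives $p^2a_j=q\,a_{j+1}$, a relation also found in [1, Eq. (4)].

Next take the function that equals the number of edges to $G_j$ on $B_j$, and vanishes elsewhere. Its drift is $pq$ at $G_j$, at most $-(1-4pq)$ on $B_j$, and zero at all other nodes. Hence $(1-4pq)\,b_j\le pq\,a_j$. It follows that, for $0\le j\le D$,
$$a_j=(p^2/q)^j\,a_0,\qquad a_j+b_j\le C a_j.$$

If $p=\Phi$, the $a_j$ are all equal, so each is at most $1/(D+1)$. The error is at most $2^{-j}$ at $G_j$ and on $B_j$. Its mean is thus at most $\sum_j2^{-j}Ca_j\le2C/(D+1)$.

If $p<\Phi$, then $1=\sum_j(a_j+b_j)\le Ca_0/(1-p^2/q)$. The estimate equals $1/2$ at the root and is positive everywhere, so its mean is at least $a_0/2\ge(1-p^2/q)/(2C)$. ∎

## VII. Conclusion

We have reproved the asymptotic optimality of HSSL under its original hypotheses. For independent responses and a fixed $\lambda^*$, the contributions are the following.

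1) For $p>\Phi$, one weighted distance and two drift inequalities replace the time reversibility analysis.
2) On the same range, the proof gives an explicit error bound at every time and every resolution.
3) Among environments with $p>1/2$, HSSL is asymptotically optimal for every $\lambda^*$ exactly when $p\ge\Phi$.

A natural next step is to seek suitable edge lengths for the modified schemes of [4] and [5], and for trees of higher degree.
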